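# Sharp Comparisons and an Optimal Preconditioner for the Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioned Lasso algorithms multiply $X$ and $y$ by matrices $P_X,P_y$ before solving the Lasso. Wauthier, Jojic and Jordan proposed to judge them by the ratio of the largest to the smallest penalty parameter that recovers the signed support. Their comparison theorems require the preconditioner to be exactly aligned with the unknown support. In this paper we drop that requirement and determine the best ratio that preconditioning can achieve. For rotationally invariant designs we compute the limiting ratio of every spectral preconditioner. We then prove that a ridge filter is optimal among *all* preconditioners $P_X=P_y$ computed from $X$, even if the columns are afterwards reweighted. We also revisit the aligned case, where we show that the published stochastic dominance theorem is false and prove a replacement with the best possible constant.

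## 1 Introduction

Identifying the few variables that drive a response is a basic task of high-dimensional statistics. Consider the linear model

$$y=X\beta^*+w,\qquad w\sim\mathcal N(0,\sigma^2I_{n\times n}),\tag{1}$$

where $X$ is $n\times p$ and $\beta^*$ has support $S$ of size $k$. A standard way to estimate the signs of $\beta^*$ is the Lasso [12]:

$$\text{Lasso:}\quad \hat\beta=\operatorname{argmin}_\beta\ \tfrac1{2n}\|y-X\beta\|_2^2+\lambda\|\beta\|_1.\tag{2}$$

Correlations among the columns limit its ability to do so [14, 17]. Several authors [4, 6, 10] have therefore suggested transforming the data first:

$$\text{Preconditioned Lasso:}\quad \hat{\bar\beta}=\operatorname{argmin}_\beta\ \tfrac1{2n}\|P_yy-P_XX\beta\|_2^2+\bar\lambda\|\beta\|_1.\tag{3}$$

Wauthier, Jojic and Jordan [16] observed that the successful penalty parameters form an interval $(\lambda_l,\lambda_u)$, and compared algorithms by the ratio $\lambda_u/\lambda_l$. Their Theorems 1 and 2 assert that projecting onto a subspace containing the true columns $X_S$ makes the ratio stochastically larger. Their Theorem 3 computes the gain from whitening when $XX^\top$ has two eigenspaces, one of which is $\operatorname{span}(X_S)$. In all three results the preconditioner acts as a scalar on $\operatorname{span}(X_S)$. We call this *alignment*. It cannot be expected of a preconditioner that does not know $S$.

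Other work recognizes that preconditioning trades smaller correlations against larger noise. Jia and Rohe [6] give sufficient conditions for sign consistency and propose preconditioners that balance the two effects. Ridge versions of whitening appear in [11, 15], and Nouraie and Muller [9] show that exact decorrelation always has a price. The lower bounds of Kelner et al. [7] concern a different operation, multiplication of $X$ on the right. To our knowledge, no earlier result determines the best attainable ratio or identifies a preconditioner that attains it.

We make three contributions. (1) We show that Theorem 1 of [16] is false, and prove a sharp finite-sample replacement for aligned preconditioners. (2) Without alignment, we find the exact limiting ratio of every spectral preconditioner on rotationally invariant designs. (3) As our main result, we prove that on these designs a ridge filter is optimal among all preconditioners $P_X=P_y$ that depend on $X$ alone. Nothing is assumed about the rank, conditioning or eigenvectors of the competitor.

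Section 2 lists the algorithms and Section 3 recalls the framework of [16]. Section 4 treats aligned preconditioners on fixed designs. Section 5 removes alignment and states the optimality theorem, and Section 6 concludes. Full proofs are given in the supplementary material.

## 2 Preconditioned Lasso Algorithms

Write $\Sigma=XX^\top/p$. We call a preconditioner *spectral* if $P_X=P_y=\varphi(\Sigma)^{1/2}$ for a filter $\varphi\ge0$. As in [16], we abbreviate algorithms by their authors' initials.

**Huang and Jojic [4] (HJ).** Here $P_X=P_y$ projects onto the $q$ smallest left singular vectors of $X$. The filter is the indicator of an interval $[0,x_0]$.

**Paul et al. [10] (PBHT).** Here $P_X=I$, and $P_y$ projects onto the span of the $q$ columns most correlated with $y$. This preconditioner is not spectral, and it depends on $y$.

**Jia and Rohe [6] (JR).** This method whitens $X$, using $\varphi(x)=1/x$.

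**Ridge filters [11, 15].** These interpolate between JR at $\theta=0$ and the Lasso at $\theta=1$:

$$\varphi_\theta(x)\propto\frac1{(1-\theta)x+\theta},\qquad\theta\in[0,1].\tag{4}$$

## 3 Comparative Framework

We state the framework of [16] for a slightly larger class of estimators.

### 3.1 Conditions for signed support recovery

For a $p\times n$ *score matrix* $L$, consider the equation

$$L(y-X\beta)\in\lambda\,\partial\|\beta\|_1.\tag{5}$$

The Lasso has $L=X^\top/n$, and preconditioning with $P_X=P_y=P$ gives $L=X^\top P^\top PX^{0}/n$ with $X^0=I$, that is, $L=X^\top P^\top P/n$. Reweighting or standardizing the columns of $PX$ multiplies $L$ on the left by a positive diagonal matrix. Let $H=LX$ and $s_S=\operatorname{sgn}(\beta_S^*)$, and let $L_S$ consist of the rows of $L$ in $S$. Define

$$\gamma=H_{SS}^{-1}s_S,\qquad\epsilon=H_{SS}^{-1}L_Sw,\qquad\mu=H_{S^cS}\gamma,\qquad\eta=L_{S^c}w-H_{S^cS}\epsilon.\tag{6}$$

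**Lemma 1** (after [14, 16]). *Suppose that $H_{SS}$ is invertible, $\|\mu\|_\infty<1$, and $s_i\gamma_i>0$ for all $i\in S$. Then Eq. (5) has a solution with the signed support of $\beta^*$ and with $\|L_{S^c}(y-X\beta)\|_\infty<\lambda$ if and only if $\lambda_l<\lambda<\lambda_u$, where*

$$\lambda_l=\max_{j\in S^c}\frac{|\eta_j|}{1-\mu_j\operatorname{sgn}(\eta_j)},\qquad\lambda_u=\min_{i\in S}\left(\frac{\beta_i^*+\epsilon_i}{\gamma_i}\right)_+.\tag{7}$$

### 3.2 Comparisons

Put $R(L)=\lambda_u/\lambda_l$, with value $\infty$ if $\lambda_l=0<\lambda_u$ and value $0$ if $\lambda_u=0$. The ratio of [16] is defined only under the conditions of Lemma 1, and we set it to $0$ when they fail.

We write $R$ for the ratio of the Lasso and $\bar R$ for that of Eq. (3). If $P_X\ne P_y$, then $\bar R$ is the Lasso ratio for the design $P_XX$ and the noise $P_yy-P_XX\beta^*$. The notation $A\preceq A'$ means $\mathbb P(A\ge t)\le\mathbb P(A'\ge t)$ for all $t$.

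## 4 General Comparisons

In this section $X,\beta^*,P_X,P_y$ are fixed and only $w$ is random. Let $\Pi$ project onto the orthogonal complement of $\operatorname{span}(X_S)$. Put $M=P_X^\top P_X$ and $M'=P_X^\top P_y$, and let $\mu$ refer to the ordinary Lasso.

**Theorem 1.** *Suppose the Lasso satisfies the conditions of Lemma 1, and that for some $c,\chi>0$,*

$$MX_S=M'X_S=M'^\top X_S=cX_S,\qquad\|M'\Pi\|\le c\chi.$$

*Then the conditions hold after preconditioning, and*

$$\frac{1-\|\mu\|_\infty}{\chi}\,R\ \preceq\ \bar R.\tag{8}$$

*If $M'\Pi=c\chi\Pi$, then $\bar R=R/\chi$ for every $w$.*

**Consequences for JR.** In the two-level model of [16] with parameter $\kappa$, the last statement applies with $\chi=(n+p\kappa^2-k)/(p-k)$. This recovers the identity in their Theorem 3.

**Consequences for HJ and PBHT.** A projection onto a fixed subspace containing $\operatorname{span}(X_S)$ has $\chi=1$. Theorems 1 and 2 of [16] then claim $R\preceq\bar R$. In fact the factor in Eq. (8) cannot be improved.

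**Theorem 2.** *Let $0<m<1$ and $c>1-m$. There is an instance satisfying the conditions of Lemma 1, with $\|\mu\|_\infty=m$, in which the subspace retained by HJ contains $\operatorname{span}(X_S)$ but $cR\preceq\bar R$ is false. The same holds if the projection is applied to $y$ only.*

**Remarks.** Taking $c=1$ contradicts Theorem 1 of [16]. It also contradicts their Theorem 2 when the subspace is treated as fixed, as it is in their proof. The faulty step deduces $\bar\lambda_l\preceq\lambda_l$ from the symmetry of the Gaussian law. The event $\lambda_l\le t$ says that $\eta$ lies in a cube centered at $-t\mu$, and extra noise can help $\eta$ reach an off-center cube.

## 5 Model-Based Comparisons

Alignment forces $\bar\mu=\mu$, so the theorems of [16] cannot detect any reduction of correlations. We now turn to a model in which the support bears no special relation to the spectrum.

### 5.1 Generative model for $X$

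Let $V$ be uniform among $p\times n$ matrices with orthonormal columns, and put

$$X=\sqrt p\,\Sigma^{1/2}V^\top.\tag{9}$$

We assume that the eigenvalues of $\Sigma$ lie in a fixed compact subinterval of $(0,\infty)$, and that their empirical law converges to a law $\nu$ with mean one. Squared column norms are then close to $n$. A random $\Sigma$ independent of $V$ is handled by conditioning.

The support $S$ is a uniform $k$-subset, and $\beta_i^*=\beta_{\min}s_i$ for $i\in S$, where $s$ is uniform on $\{\pm1\}^p$. The variables $X,S,s,w$ are independent. By Eq. (7), equal magnitudes are least favorable among all magnitudes at least $\beta_{\min}$. As $p\to\infty$ we assume

$$\frac np\to\delta\in[0,1),\quad\frac{\log k}{\log p}\to\alpha\in(0,1],\quad\frac{2k\log p}n\to\rho\in[0,\infty),\quad\frac{2\sigma^2\log p}{n\beta_{\min}^2}\to\omega^2\in(0,\infty).\tag{10}$$

### 5.2 Spectral preconditioners

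Let $\varphi\ge0$ be bounded on the spectral interval, continuous $\nu$-almost everywhere, and scaled so that $\int x\varphi\,d\nu=1$. Define

$$a^2=\int x^2\varphi^2\,d\nu-\delta,\qquad b^2=\int x\varphi^2\,d\nu.\tag{11}$$

The first number measures the remaining correlations and the second measures noise amplification. For $C<1$ and $\alpha N<1$ put

$$\Psi(C,N)=\sqrt{\frac{1-C}N}\cdot\frac{1-\alpha N}{1+\sqrt{1-(1-\alpha C)(1-\alpha N)}},\tag{12}$$

and put $\Psi=0$ otherwise.

**Theorem 3.** *In the model of Section 5.1, the spectral preconditioner with filter $\varphi$ satisfies $\bar R\to\Psi(\rho a^2,\omega^2b^2)$ in probability.*

Dividing by the value at $\varphi=1$, when that value is positive, gives the exact gain of HJ, JR or any other filter over the Lasso. The proof uses rotational invariance to reduce the extrema in Eq. (7) to Euclidean norms.

### 5.3 The optimal preconditioner

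A general preconditioner has $n^2$ entries that can be tuned to the realized $X$, and it destroys rotational invariance. Our main result is that this freedom brings no further gain. Let $a_\theta,b_\theta$ be the quantities in Eq. (11) for the ridge filter $\varphi_\theta$, and set

$$R^\star=\max_{0\le\theta\le1}\Psi(\rho a_\theta^2,\omega^2b_\theta^2).\tag{13}$$

**Theorem 4.** *In the model of Section 5.1, a ridge filter attains $\bar R\to R^\star$ in probability. Conversely, for every $t>R^\star$,*

$$\sup_{L\in\mathbb R^{p\times n}}\mathbb P\big(R(L)>t\mid X\big)\to0\quad\text{in probability}.\tag{14}$$

The competitor may thus know $X$, $k$, $\sigma$ and $\beta_{\min}$. We outline the proof. Eliminating the other support variables attaches to each variable $j$ a scale $d_j$ and a linear functional $f_j$ with $f_j^\top X_j=1$. A linear identity shows that every such functional is at least as bad as some ridge filter, in both correlation and noise. This identity underlies the optimality of the linear MMSE receiver in multiuser detection [13].

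Two difficulties remain. First, unequal scales might shield some variables from the others. We therefore work with variables whose scales are near the top, and find matching groups of them inside and outside $S$. Second, large variances need not produce large maxima, since the coordinates are dependent and not Gaussian. We therefore plant perturbations of the signs and the noise that force an error but are statistically undetectable.

For $P_X\neq P_y$, the ratio need not increase with the magnitudes. Let $\underline R$ be the infimum of $\bar R$ over all magnitudes $|\beta_i^*|\ge\beta_{\min}$, with $X,S,s,w$ held fixed. The optimal ridge filter has $\underline R\to R^\star$.

**Corollary 1.** *For any pair $P_X,P_y$ computed from $X$ and any $t>R^\star$, $\limsup\mathbb P(\underline R>t)\le1/2$.*

**Corollary 2.** *If $\rho>0$, $R^\star>0$ and $\nu$ is not a point mass, then the limiting ratios of the Lasso and of JR are both strictly below $R^\star$. In all cases, with $\tilde\omega=(1+\sqrt\alpha)\omega$,*

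$$R^\star>1\iff(1+\rho\delta)\int\frac{x}{\rho x+\tilde\omega^2}\,d\nu(x)>1.\tag{15}$$

### 5.4 Application to Gaussian ensembles

A matrix with independent standard Gaussian entries has the form of Eq. (9), with $\nu$ the Marchenko–Pastur law of ratio $\delta$.

**Corollary 3.** *For the standard Gaussian ensemble,*

$$R^\star>1\iff\frac\rho{1+\rho\delta}+\tilde\omega^2<1.\tag{16}$$

For comparison, the limit in Theorem 3 exceeds one for the Lasso when $\rho+\tilde\omega^2<1$, and for JR when $\rho(1-\delta)+\tilde\omega^2/(1-\delta)<1$. At $\delta=1/2$, $\rho=1$ and $\tilde\omega^2=0.3$, neither condition holds, but Eq. (16) does. At $\delta=0$ the law $\nu$ is a point mass, so the ordinary Lasso is already optimal in Theorem 4.

## 6 Conclusions

We have determined the best penalty bounds ratio available to design-dependent preconditioners on rotationally invariant designs, and have shown that a one-parameter family attains it. For aligned preconditioners we have corrected the finite-sample comparison and found its sharp constant.

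Theorem 4 is asymptotic and, like the framework of [16], counts only recovery under the conditions of Lemma 1. It does not cover preconditioners that depend on $y$; these have infinite ratio whenever they project onto a correctly estimated support and $\bar\lambda_u>0$. For $P_X\ne P_y$ we have bounded only the median of the worst-case ratio. The optimum for pairs tuned to known magnitudes remains open.

## References

[1] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*, 1955.

[2] Z. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.

[3] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[4] J. C. Huang and N. Jojic. Variable selection through correlation sifting. *RECOMB*, 2011.

[5] Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*, 1997.

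[6] J. Jia and K. Rohe. Preconditioning the Lasso for sign consistency. *Electron. J. Statist.*, 2015.

[7] J. Kelner, F. Koehler, R. Meka and D. Rohatgi. On the power of preconditioning in sparse linear regression. *FOCS*, 2021.

[8] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.

[9] M. Nouraie and S. Muller. Decorrelation before variable selection: left and right transforms and their trade-off. arXiv:2611.20420, 2026.

[10] D. Paul, E. Bair, T. Hastie and R. Tibshirani. "Preconditioning" for feature selection and regression in high-dimensional problems. *Ann. Statist.*, 2008.

[11] K. Rohe. Preconditioning for classical relationships: a note relating ridge regression and OLS p-values to preconditioned sparse penalized regression. *Stat*, 2015.

[12] R. Tibshirani. Regression shrinkage and selection via the lasso. *JRSS B*, 1996.

[13] D. Tse and S. Hanly. Linear multiuser receivers: effective interference, effective bandwidth and user capacity. *IEEE Trans. Inf. Theory*, 1999.

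[14] M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inf. Theory*, 2009.

[15] X. Wang, D. Dunson and C. Leng. DECOrrelated feature space partitioning for distributed sparse regression. *NIPS*, 2016.

[16] F. L. Wauthier, N. Jojic and M. I. Jordan. A comparative framework for preconditioned Lasso algorithms. *NIPS*, 2013.

[17] P. Zhao and B. Yu. On model selection consistency of Lasso. *JMLR*, 2006.

---

# Supplementary Material

## A Proof of Lemma 1

The rows of Eq. (5) in $S$ force $\beta_S=\beta_S^*+\epsilon-\lambda\gamma$, and then $L_{S^c}(y-X\beta)=\lambda\mu+\eta$. Under the conditions of the lemma, for $\lambda>0$,

$$\lambda>\lambda_l\iff\|\lambda\mu+\eta\|_\infty<\lambda,\qquad\lambda<\lambda_u\iff\min_{i\in S}s_i(\beta_i^*+\epsilon_i-\lambda\gamma_i)>0.\tag{17}$$

These are the two requirements in the statement. $\square$

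## B Proofs of Section 4

### B.1 Proof of Theorem 1

Rescale so that $c=1$. The hypotheses imply that $M'$ commutes with $\Pi$, and substitution gives

$$\bar\mu=\mu,\quad\bar\gamma=\gamma,\quad\bar\epsilon=\epsilon,\quad\eta=X_{S^c}^\top\Pi w/n,\quad\bar\eta=X_{S^c}^\top\Pi M'\Pi w/n.$$

So the conditions persist and $\bar\lambda_u=\lambda_u$. If $M'\Pi=\chi\Pi$, then $\bar\lambda_l=\chi\lambda_l$, which proves the last statement.

Anderson's inequality [1] states that shifting a centered Gaussian vector cannot increase the probability of a symmetric convex set. Since $\chi^2\operatorname{Cov}(\eta)-\operatorname{Cov}(\bar\eta)$ is positive semidefinite, $\chi\eta$ is distributed as $\bar\eta$ plus an independent vector. Two applications of the inequality give, for $t\ge0$,

$$\mathbb P(\lambda_l\le t)=\mathbb P(\|\eta+t\mu\|_\infty\le t)\le\mathbb P(\|\eta\|_\infty\le t)\le\mathbb P(\|\bar\eta\|_\infty\le\chi t).$$

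As $\bar\lambda_l\le\|\bar\eta\|_\infty/(1-\|\mu\|_\infty)$, we get $\bar\lambda_l\preceq\chi\lambda_l/(1-\|\mu\|_\infty)$. Both lower bounds are functions of $\Pi w$, while $\lambda_u$ is a function of the independent vector $(I-\Pi)w$. Conditioning on $\lambda_u$ proves Eq. (8). $\square$

### B.2 Proof of Theorem 2

Let $\sigma=1$ and $n=d+2$, with orthonormal basis $e_S,e_0,e_1,\dots,e_d$. The only support column is $e_S$, with coefficient $\beta_1^*>0$. The other columns are the $2d$ vectors $me_S+e_0\pm e_j$ and $8d$ copies of $(me_S-e_0)/2$. Every $\mu_j$ equals $m$ or $m/2$, and the conditions of Lemma 1 hold.

In this basis $XX^\top=\operatorname{diag}(1+4dm^2,\,4d,\,2,\dots,2)$. For large $d$, HJ with $q=n-1$ therefore removes exactly the direction $e_0$. Whether or not $X$ is also projected, Section B.1 gives

$$n\bar\lambda_u=n\lambda_u=(\beta_1^*+e_S^\top w)_+,\qquad n\bar\lambda_l=\max_{1\le j\le d}|w_j|/(1-m).$$

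Also, $n\lambda_l<1$ if and only if $|w_0+m\pm w_j|<1$ for all $j\ge1$ and $|m-w_0|<2$.

Suppose $cR\preceq\bar R$ for every $\beta_1^*$. Comparing tails at $c\beta_1^*$ and letting $\beta_1^*\to\infty$ yields $\mathbb P(n\lambda_l<1)\le\mathbb P(n\bar\lambda_l\le1/c)$. Choose $\zeta\in(0,1-m)$ with $1-\zeta>(1-m)/c$. Then

$$\mathbb P(|w_0+m|<\zeta)\ \mathbb P(|w_1|<1-\zeta)^d\le\mathbb P\big(|w_1|\le(1-m)/c\big)^d,$$

which is false for large $d$. $\square$

## C Proofs of Section 5

Divide $X$ by $\sqrt n$, $\beta^*$ by $\beta_{\min}$, and $w$ by both. This changes no ratio. With $\ell=2\log p$ we now have

$$XX^\top=\tfrac pn\Sigma,\qquad\beta_S^*=s_S,\qquad w=\tau g,\quad g\sim\mathcal N(0,I),\qquad\ell\tau^2\to\omega^2,\qquad\ell k/n\to\rho.$$

Note that $k=o(n)$ and $\ell=O(\log k)$. We write $x\lesssim y$ if $x\le\ell^{O(1)}y$, and "w.h.p." for probability $1-o(1)$.

### C.1 Properties of the design

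Fix an integer $r$ and the grid $\Theta=\{0,1/r,\dots,1\}$. For $\theta\in\Theta$ and $j\le p$ define

$$v_j^\theta=\varphi_\theta(\Sigma)X_j,\qquad u_{ji}^\theta=\sqrt{n/k}\;X_i^\top v_j^\theta/a_\theta\quad(i\in S\setminus j),$$

with $u_{ji}^\theta=0$ for all other $i$. Jensen's inequality gives $a_\theta^2\ge1-\delta>0$.

**Lemma 2.** *Let $\Phi$ range over a fixed number of deterministic symmetric matrices of bounded norm, and put $\bar\Phi=\operatorname{tr}(\Phi\Sigma)/n$. The following hold w.h.p., uniformly in the indices and in $\theta\in\Theta$.*

*(a) $X_i^\top\Phi X_j=\bar\Phi\,\mathbf 1\{i=j\}+O(\sqrt{\ell/n})$.*

*(b) $\|X_S^\top\Phi X_S-\bar\Phi I\|=o(1)$.*

*(c) $\|u_j^\theta\|_\infty\le\ell/\sqrt k$ and $\|u_j^\theta\|=1+o(1)$.*

*(d) $|\sum_iu^\theta_{j_1i}u^\theta_{j_2i}u^\theta_{j_3i}u^\theta_{j_4i}|\lesssim k^{-3/2}$ for distinct $j_1,\dots,j_4$.*

*Proof.* For a fixed unit vector $z$, the vector $Xz$ is distributed as $\sqrt{p/n}\,\Sigma^{1/2}h_{1:n}/\|h\|$ with $h\sim\mathcal N(0,I_p)$. Bernstein's inequality gives, for some $c>0$ and all $0<x\le1$,

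$$\mathbb P(|z^\top X^\top\Phi Xz-\bar\Phi|>x)\le4e^{-cnx^2}.\tag{18}$$

Polarization and a union bound prove (a). A $1/4$-net of the unit sphere of $\mathbb R^S$, of size at most $9^k$, proves (b).

By (a), $n(X_i^\top v_j^\theta)^2=O(\ell)$ for $i\ne j$, and

$$\frac np\sum_{i\ne j}(X_i^\top v_j^\theta)^2=v_j^{\theta\top}\Sigma v_j^\theta-\frac np(X_j^\top v_j^\theta)^2\to a_\theta^2.$$

Hoeffding's inequality for sampling without replacement [3], applied to $S$, proves (c).

For (d), condition on $S$ and on the columns in $S'\cup\{j_1,j_2,j_3\}$, where $S'=S\setminus\{j_1,\dots,j_4\}$. The sum equals $\sqrt{n/k}\,z^\top X_{j_4}/a_\theta$, where

$$z=\varphi_\theta(\Sigma)\sum_{i\in S'}u^\theta_{j_1i}u^\theta_{j_2i}u^\theta_{j_3i}X_i$$

is now fixed. The block of remaining columns is invariant under right rotations and has norm $O(\sqrt{p/n})$. Hence $|z^\top X_{j_4}|=O(\|z\|\sqrt{\ell/n})$ except with probability $p^{-5}$. By (b) and (c), $\|z\|\lesssim1/k$. A union bound completes the proof. $\square$

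### C.2 Proof of Theorem 3

Rescale $M=\varphi(\Sigma)$ by a factor $1+o(1)$ so that $\operatorname{tr}(M\Sigma)=n$, and take $L=X^\top M$. Put $C=\rho a^2$, $N=\omega^2b^2$ and $G(\lambda)=\sqrt{C\lambda^2+N}$. Condition on $S$ and $s$, fix $\lambda>0$, and let

$$z=X^\top Mw+\lambda(H-I)\beta^*,\qquad e=H_{SS}^{-1}z_S.$$

From Eq. (6),

$$\beta_S^*+\epsilon-\lambda\gamma=(1-\lambda)s_S+e,\qquad\lambda\mu+\eta=z_{S^c}-H_{S^cS}\,e.\tag{19}$$

Since $H^2=(p/n)X^\top M\Sigma MX$, Eq. (18) gives $\|(H-I)\beta^*\|^2=(pk/n)(a^2+o_P(1))$. Also $\|X^\top Mw\|^2=(p/n)\,w^\top M\Sigma Mw=p\tau^2(b^2+o_P(1))$. Given $X$, the cross term is a centered Gaussian with standard deviation $o_P(p/\ell)$. Thus

$$\|z\|^2=(p/\ell)\,(G(\lambda)^2+o_P(1)).$$

The component of $z$ along $\beta^*$ has length $O_P(1)$, again by Eq. (18). The law of $z$ is invariant under rotations that fix $\beta^*$. Hence the rest of $z$ has a uniform direction, and a share $(1+o_P(1))k/p$ of its squared norm lies in $S$.

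Lemma 2(b) gives $\|H_{SS}-I\|=o_P(1)$ and $\|H_{S^cS}\|^2=O_P(p/n)$. It follows that

$$\tfrac\ell k\|e\|^2\to G(\lambda)^2,\qquad\tfrac\ell p\|\lambda\mu+\eta\|^2\to G(\lambda)^2,$$

and that the component of $e$ along $s_S$ has length $o_P(\sqrt{k/\ell})$.

The law of $\lambda\mu+\eta$ is invariant under all rotations, and that of $e$ is invariant under rotations fixing $s_S$. Representing uniform directions by normalized Gaussian vectors, we obtain in probability

$$\|\lambda\mu+\eta\|_\infty\to G(\lambda),\qquad\max_is_ie_i\to\sqrt\alpha\,G(\lambda),\qquad\min_is_ie_i\to-\sqrt\alpha\,G(\lambda).$$

The same computation with $w=0$ and $\lambda=1$ gives $\|\mu\|_\infty\to\sqrt C$ and $\min_is_i\gamma_i\to1-\sqrt{\alpha C}$.

If $C<1$, the conditions of Lemma 1 therefore hold w.h.p. By Eqs. (17) and (19), $\lambda_l\to\sqrt{N/(1-C)}$. Likewise $\lambda_u$ tends to the positive root of $\lambda+\sqrt\alpha\,G(\lambda)=1$, or to $0$ if $\alpha N\ge1$. The quotient of the limits is $\Psi(C,N)$.

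If $C\ge1$, then $G(\lambda)>\lambda$ for all $\lambda$. Unless the conditions fail, $\lambda_l$ then exceeds any fixed number and $\lambda_u\le1$ w.h.p. Hence $\bar R\to0$. $\square$

### C.3 Eliminating the support

Theorem 3 gives the first statement of Theorem 4. We now prepare the proof of Eq. (14).

By Markov's inequality, w.h.p. $X$ is such that the conclusions of Lemma 2 hold with conditional probability $1-o(1)$. Almost surely, any $n$ columns of $X$ are linearly independent. Fix any sequence of such $X$, any sequence $L$, and $t>R^\star$. It suffices to show that the event $\mathcal E=\{R(L)>t\}$ has probability $o(1)$.

For each $(S,s,w)$, the set of $L$ with $R(L)>t$ is open. By Fatou's lemma, a small enough perturbation of $L$ lowers $\mathbb P(\mathcal E)$ by at most $1/p$. We may therefore assume that all principal minors of $H$ of order at most $k+1$ are nonzero.

For $|T|\le k$ and $j\notin T$ define

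$$A_{j|T}=H_{jT}H_{TT}^{-1},\qquad d_{j|T}=H_{jj}-A_{j|T}H_{Tj},\qquad f_{j|T}^\top=(L_j-A_{j|T}L_T)/d_{j|T}.$$

Thus $f_{j|T}$ is the unique vector in the row space of $L_{T\cup j}$ with $f^\top X_T=0$ and $f^\top X_j=1$. For every $j\le p$, write $A_j,d_j,f_j$ for these quantities at $T=S\setminus j$, and put

$$c_{ji}=A_{ji}d_i/d_j\quad(i\in S\setminus j),\qquad Z_j(\lambda)=\lambda\sum_{i\in S\setminus j}\frac{c_{ji}}{d_i}s_i+f_j^\top w.$$

Block inversion gives

$$j\notin S:\qquad\eta_j=d_jf_j^\top w,\qquad\lambda\mu_j+\eta_j=d_jZ_j(\lambda),\tag{20}$$

$$j\in S:\qquad\epsilon_j=f_j^\top w,\quad d_j\gamma_j=s_j-A_js_{S\setminus j},\quad s_j(s_j+\epsilon_j-\lambda\gamma_j)=1-\frac\lambda{d_j}+s_jZ_j(\lambda).\tag{21}$$

Call $S$ *regular* if at most $\ell$ indices $i\in S$ have $\|f_i\|>\ell$. For each such index, $\epsilon_i$ has standard deviation at least $\tau\ell\to\infty$. If $S$ is not regular, Markov's inequality shows that w.h.p. at least $\ell/2$ indices have $|\epsilon_i|>1$. On $\mathcal E$ each of them must satisfy $s_i=\operatorname{sgn}(\epsilon_i)$, which has conditional probability at most $2^{-\ell/2}$. Hence

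$$\mathbb P(\mathcal E,\ S\text{ not regular})=o(1).\tag{22}$$

### C.4 Matching variables inside and outside the support

Fix a small $\zeta>0$. Let $B=k^{1/100}$, and let $\tilde c_{ji}$ be $c_{ji}$ clipped to $[-B/\sqrt n,B/\sqrt n]$. For $\theta\in\Theta\setminus\{1\}$ put $\theta'=\theta+1/r$. Call $j$ *$\theta$-good* if $\|f_j\|\le3\ell$ and the following hold, with sums over $i\in S\setminus j$:

- (G1) $\sum_i\min(|c_{ji}-\tilde c_{ji}|,1)\le2\sqrt{k/B}$.
- (G2) $(n/k)\sum_i\tilde c_{ji}^2\le\ell^3$.
- (G3) $\sqrt{n/k}\,\sum_i\tilde c_{ji}u_{ji}^\theta\ge(1-\zeta)a_\theta$.
- (G4) $f_j^\top v_j^{\theta'}\ge(1-\zeta)b_{\theta'}^2$.

**Lemma 3.** *W.h.p., either $S$ is not regular or both of the following hold.*

*(a) All but a fraction $k^{-1/500}$ of the $j\in S$ satisfy $\|f_j\|\le\ell$ and (G1).*

*(b) Let $[x,x']\subset(0,\infty)$ be any interval, and suppose it contains $d_j$ for a fraction $\pi$ of the $j\in S$. Then there is a $\theta$ such that, in each of $S$ and $S^c$, a fraction at least $\pi/r-k^{-1/500}$ of the indices are $\theta$-good and have $(1-\zeta)x\le d_j\le(1+\zeta)x'$.*

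*Proof.* **Step 1: (G1).** Let $i\in S\setminus j$ and $T=S\setminus\{i,j\}$. The coefficient of $L_i$ in $f_j+c_{ji}f_i$ is zero, and this vector annihilates $X_T$. It is therefore a multiple of $f_{j|T}$. Its inner product with $X_i$ is $c_{ji}$. If $\|f_j\|\le3\ell$ and $\|f_i\|\le\ell$, its norm is at most $4\ell\max(|c_{ji}|,1)$, so

$$\min(|c_{ji}|,1)\le4\ell\,|f_{j|T}^\top X_i|/\|f_{j|T}\|.$$

Draw $j$ uniformly from $S$, or from $S^c$, and draw $i$ uniformly from $S\setminus j$. Given $(T,j)$, the index $i$ is uniform outside $T\cup j$. Since $\|X\|^2=O(p/n)$, the right side has mean square $O(\ell^2/n)$.

Now apply Markov's inequality twice. W.h.p., apart from a fraction $B^{-1/4}$ of each of $S$ and $S^c$, every $j$ with $\|f_j\|\le3\ell$ satisfies

$$\sum_{i\in S\setminus j:\ \|f_i\|\le\ell}\min(c_{ji}^2,1)\le\sqrt B\,k/n.$$

For regular $S$, the sum in (G1) is then at most $\ell+(\sqrt n/B)\sqrt B\,k/n\le2\sqrt{k/B}$. In particular, (a) holds.

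**Step 2: removing a sample from $S$.** Let $m=\lfloor k^{1/10}\rfloor$. Draw uniform $m$-subsets $\mathcal I\subset S$ and $\mathcal I'\subset S^c$, and now put $T=S\setminus\mathcal I$. Given $T$, these are uniform disjoint subsets of $T^c$. Write $f_j'=f_{j|T}$, $d_j'=d_{j|T}$ and $F_{ji}=f_j'^\top X_i$. By Markov's inequality, except with probability $O(m^2k^{-1/4})=o(1)$,

$$|F_{ji}|\le k^{1/8}\|f_j'\|/\sqrt n\qquad\text{for all distinct }i,j\in\mathcal I\cup\mathcal I'.$$

If $S$ is regular, then w.h.p. $\|f_i\|\le\ell$ for all $i\in\mathcal I$. The vectors $(f_i)_{i\in S}$ form the basis of the row space of $L_S$ dual to $X_S$. So $f_j'=\sum_{i\in\mathcal I}F_{ji}f_i$ for $j\in\mathcal I$. This gives $\|f_j'\|\le\ell+o(1)\|f_j'\|$, and hence $\|f_j'\|\le2\ell$ throughout $\mathcal I$.

For $j\in\mathcal I\cup\mathcal I'$ let $K=\mathcal I\setminus j$, $\ Q_j=F_{jK}F_{KK}^{-1}$ and $h_j=1-Q_jF_{Kj}$. Uniqueness of $f_j$ gives

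$$h_jf_j=f_j'-\sum_{i\in K}Q_{ji}f_i'.$$

Comparing the coefficients of $L_j$ and $L_i$ gives $d_j=h_jd_j'$ and $c_{ji}=Q_{ji}h_i/h_j$ for $i\in K$.

Suppose $\|f_j'\|\le2\ell$. Then $F$ has unit diagonal on $K\cup j$, and off-diagonal entries at most $\vartheta=2\ell k^{1/8}/\sqrt n$. As $m\vartheta\to0$, both $Q_{ji}-F_{ji}$ and $h_j-1$ are $O(m\vartheta^2)$. Therefore

$$d_j/d_j'\to1,\qquad\|f_j-f_j'\|\to0,\qquad\max_{i\in K}\sqrt n\,|c_{ji}-F_{ji}|\lesssim k^{-3/20}.\tag{23}$$

**Step 3: assigning a ridge parameter.** For $j\notin T$ let

$$\mathcal X_\theta=\frac np\sum_{i\ne j}F_{ji}\,X_i^\top v_j^\theta,\qquad\mathcal Y_\theta=f_j'^\top v_j^\theta.$$

The function $((1-\theta)x+\theta)\varphi_\theta(x)$ is constant. Integrating it against $x\varphi_\theta\,d\nu$ shows that its value is $(1-\theta)(a_\theta^2+\delta)+\theta b_\theta^2$. Since $f_j'^\top X_j=1$, this is also the value of $f_j'^\top((1-\theta)\Sigma+\theta I)v_j^\theta$. The term $i=j$ omitted from $\mathcal X_\theta$ tends to $\delta$. So, uniformly in $j$ and $T$,

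$$(1-\theta)(\mathcal X_\theta-a_\theta^2)+\theta(\mathcal Y_\theta-b_\theta^2)=o(1).\tag{24}$$

Define the *label* of $j$ as the largest $\theta\in\Theta\setminus\{1\}$ with $\mathcal X_\theta\ge(1-\zeta/2)a_\theta^2$. It exists, because $\theta=0$ qualifies. For the label $\theta$, either $\theta'=1$ or $\mathcal X_{\theta'}<a_{\theta'}^2$. In both cases Eq. (24) gives $\mathcal Y_{\theta'}\ge b_{\theta'}^2-o(1)$.

**Step 4: (G2)–(G4).** Let $[z]$ denote $z$ clipped to $[-B,B]$. For $j\in\mathcal I\cup\mathcal I'$ consider the functions

$$\psi(i,z)=[z]^2\qquad\text{and}\qquad\psi(i,z)=[z]\sqrt n\,X_i^\top v_j^\theta\quad(\theta\in\Theta).$$

They are bounded by $B^2$, are $2B$-Lipschitz in $z$, and vanish at $z=0$. Given $(S,j)$, the set $K$ is a uniform sample from $S\setminus j$. Given $(T,j)$, it is a uniform sample from the complement of $T\cup j$. By Hoeffding's inequality and a union bound, w.h.p. all these sample means are within $k^{-1/100}$ of their population means.

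If $\|f_j'\|\le2\ell$, Eq. (23) links the two sample means. Since $F_{ji}=0$ for $i\in T$, we get

$$\frac1{|S\setminus j|}\sum_{i\in S\setminus j}\psi(i,\sqrt n\,c_{ji})=\frac1{p-k+m-1}\sum_{i\ne j}\psi(i,\sqrt n\,F_{ji})+o(1).$$

Now $(n/p)\sum_iF_{ji}^2=f_j'^\top\Sigma f_j'=O(\ell^2)$, so the first function gives (G2). For the second, let $\theta$ be the label of $j$. Removing the clipping changes the right side by $O(\ell^3/B)$, so that side is at least $\mathcal X_\theta-o(1)$. This gives (G3). Step 3 and Eq. (23) give (G4) and $\|f_j\|\le3\ell$.

**Step 5: counting.** The DKW inequality [8] says that the empirical distribution function of $m$ independent draws has uniform error above $x$ with probability at most $2e^{-2mx^2}$. Since $m^2=o(k)$, our samples are within $o(1)$ in total variation of independent draws. Consider sets defined by one of finitely many properties together with an arbitrary interval for $d_j$ (given $S$) or for $d_j'$ (given $T$). W.h.p. their sample and population frequencies all agree to within $k^{-1/100}$.

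A fraction at least $\pi-k^{-1/100}$ of $\mathcal I$ thus has $d_j\in[x,x']$, and at least $1/r$ of these indices share a label $\theta$. They have the property

$$\text{label }\theta,\qquad\|f_j'\|\le2\ell,\qquad(1-\zeta/2)x\le d_j'\le(1+\zeta/2)x'.$$

This property depends only on $(T,j)$, so its frequencies in $\mathcal I$ and $\mathcal I'$ differ by at most $2k^{-1/100}$. In both samples it implies (G2)–(G4), $\|f_j\|\le3\ell$ and the required bounds on $d_j$. These conclusions depend only on $(S,j)$, so their frequencies pass to $S$ and $S^c$. Discarding the exceptions of Step 1 proves (b). $\square$

### C.5 Planting an error

The next lemma produces a large value among many dependent linear forms. Its first step is the truncated second moment method from sparse signal detection [5]. Write $x=(s,g)\in\mathbb R^{p+n}$.

**Lemma 4.** *Let $J\subset D\subset\{1,\dots,p\}$ with $|J|\ge k^{2/3}$. For $j\in J$ let $Z_j=\langle W_j,x\rangle+\langle W_j',s\rangle$, with deterministic coefficients satisfying*

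$$W_{jj}=W_{jj}'=0,\qquad\|W_j\|\lesssim1,\qquad\sum_{i\in D}\min(|W_{ji}'|,1)\lesssim\sqrt{k/B}.$$

*Let $\Delta_j=(\Delta_j^s,\Delta_j^g)$ be deterministic, with $\Delta_j^s$ supported on $D$, and suppose that*

$$\|\Delta_j^s\|_\infty\lesssim k^{-1/2},\qquad\|\Delta_j\|^2\le2(1-\zeta)\log|J|,\qquad|\langle\Delta_j,\Delta_{j'}\rangle|\lesssim k^{-1/8}\quad(j\ne j').$$

*Then w.h.p. some $j\in J$ has $s_jZ_j\le-\langle W_j,\Delta_j\rangle+\zeta$.*

*Proof.* Define a random move as follows. Choose $j\in J$ and $\xi\in\{\pm1\}$ uniformly. Add $\xi\Delta_j^g$ to $g$. Independently for each $i$, overwrite $s_i$ by $\xi\operatorname{sgn}(\Delta_{ji}^s)$ with probability $|\Delta_{ji}^s|$.

**The move is undetectable.** Fix $\xi$. Given $j$, the new law of $x$ has density

$$\Lambda_j=\prod_i(1+\xi\Delta_{ji}^ss_i)\cdot\exp\big(\xi\langle\Delta_j^g,g\rangle-\|\Delta_j^g\|^2/2\big)$$

with respect to the old one. Under the new law, $\log\Lambda_j$ has mean $(1+o(1))\|\Delta_j\|^2/2$ and variance $O(\|\Delta_j\|^2)$. By Chebyshev's inequality, $\tilde\Lambda_j=\Lambda_j\mathbf 1\{\Lambda_j\le|J|^{1-\zeta/2}\}$ has mean $1-o(1)$ under the old law. Moreover,

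$$\mathbb E\tilde\Lambda_j^2\le|J|^{1-\zeta/2},\qquad\mathbb E\tilde\Lambda_j\tilde\Lambda_{j'}\le e^{\langle\Delta_j,\Delta_{j'}\rangle}=1+o(1)\quad(j\ne j').$$

So the average of the $\tilde\Lambda_j$ tends to $1$ in $L^2$, and that of the $\Lambda_j$ tends to $1$ in $L^1$. One move thus changes the law of $x$ by $o(1)$ in total variation. By the triangle inequality, so does any fixed number $q$ of independent moves.

**The moves create a large value.** Let the moves use $(j_1,\xi_1),\dots,(j_q,\xi_q)$ and turn $x$ into $x^+=(s^+,g^+)$. Fix $j=j_l$. Given these choices, the coordinates of $x^+-x$ are independent, and each sign changes with probability $\lesssim k^{-1/2}$. Hence $\langle W_j,x^+-x\rangle$ has variance $o(1)$. Its mean is $\sum_{l'}\xi_{l'}\langle W_j,\Delta_{j_{l'}}\rangle+o(1)$, because

$$\mathbb Es_i^+=\sum_{l'}\xi_{l'}\Delta^s_{j_{l'}i}\prod_{l''>l'}\big(1-|\Delta^s_{j_{l''}i}|\big).$$

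The Gram matrix of the vectors $\Delta_{j'}$ has norm $\lesssim1+|J|k^{-1/8}$. So for $l'\ne l$, the random index $j_{l'}$ satisfies $\mathbb E\langle W_j,\Delta_{j_{l'}}\rangle^2\lesssim k^{-1/8}$. Also $\mathbb E\min(|\langle W_j',s^+-s\rangle|,1)\lesssim B^{-1/2}$.

W.h.p. the indices $j_1,\dots,j_q$ are distinct and their own signs are not overwritten. Let $Y_l$ be $Z_{j_l}(x)$ with the terms involving these $q$ signs omitted. The omitted terms are $o_P(1)$, since a uniform $j'\in J$ has $\mathbb EW_{jj'}^2\lesssim1/|J|$ and $\mathbb E\min(|W_{jj'}'|,1)\lesssim\sqrt k/|J|$. Altogether,

$$s^+_{j_l}Z_{j_l}(x^+)=s_{j_l}Y_l+s_{j_l}\xi_l\langle W_{j_l},\Delta_{j_l}\rangle+o_P(1).$$

Given distinct indices and all the $Y_l$, the $2q$ signs $s_{j_l},\xi_l$ are independent and uniform. Independently for each $l$, with probability at least $1/4$, both $s_{j_l}Y_l\le0$ and $\xi_l=-s_{j_l}$. The conclusion thus fails for $x^+$, and hence for $x$, with probability at most $(3/4)^q+o(1)$. As $q$ is arbitrary, the lemma follows. $\square$

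### C.6 Proof of Theorem 4

**Step 1: constants.** Let $G_\theta(\lambda)=(\rho a_\theta^2\lambda^2+\omega^2b_\theta^2)^{1/2}$. Since $t>\Psi(\rho a_\theta^2,\omega^2b_\theta^2)$, every $\theta\in[0,1]$ admits a $\lambda>0$ with

$$G_\theta(\lambda)>\lambda,\qquad t\lambda+\sqrt\alpha\,G_\theta(t\lambda)>1.$$

If $\Psi>0$, take $\lambda$ just below the fixed point of $G_\theta$. Otherwise take $\lambda$ large when $\rho a_\theta^2\ge1$, and small when $\alpha\omega^2b_\theta^2\ge1$. By compactness, finitely many values of $\lambda$ serve all $\theta$ with a uniform margin.

Put $\tilde G_\theta(\lambda)=(1-\zeta)^2(\rho a_\theta^2\lambda^2+\omega^2b_{\theta'}^2)^{1/2}$. We may therefore fix $r$ large and $\zeta$ small so that every $\theta\in\Theta\setminus\{1\}$ has a constant $\lambda_\theta>0$ with

$$\tilde G_\theta(\lambda_\theta)-2\zeta>\frac{\lambda_\theta}{1-\zeta},\qquad\frac{t\lambda_\theta}{(1+\zeta)^2}+\sqrt\alpha\,\tilde G_\theta(t\lambda_\theta)-2\zeta>1.\tag{25}$$

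These choices depend only on $t$ and the limits in Section 5.1. By Eq. (22), it suffices to fix any sequence of regular supports $S$ satisfying the conclusions of Lemmas 2 and 3, and to show that $\mathbb P(\mathcal E\mid S)\to0$.

**Step 2: most scales are comparable.** Sort the scales on $S$ as $d_{(1)}\le\dots\le d_{(k)}$. Put $k_0=\lceil k/\ell^6\rceil$, $d_-=d_{(k_0)}$ and $d_+=d_{(k-k_0)}$. We claim that $\mathbb P(\mathcal E\mid S)\to0$ unless

$$0<d_-\le d_+\le\ell^3d_-.\tag{26}$$

Of the $k_0$ indices with the smallest scales, at least half satisfy Lemma 3(a). By (G1), each such $j$ has at most $k^{3/4}$ coefficients with $|c_{ji}|>k^{-1/4}$. For fixed $q$ we can therefore select $q$ of these indices whose mutual coefficients are all at most $k^{-1/4}$ in absolute value. Order them as $i_1,\dots,i_q$ by increasing $|d_i|$. Then $|A_{i_li_{l'}}|\le k^{-1/4}$ for $l<l'$.

Reveal all other signs first, and then $s_{i_1},\dots,s_{i_q}$ in turn. Just before $s_{i_l}$ is revealed, $A_{i_l}s_{S\setminus i_l}$ is known to within $qk^{-1/4}$. By Eq. (21), with probability at least $1-2^{-q}$ some selected $i$ has $d_is_i\gamma_i\ge1/2$. W.h.p. all selected indices also have $|\epsilon_i|\le\ell$. On $\mathcal E$ we have $s_i\gamma_i>0$, so

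$$d_-\ge d_i>0,\qquad\lambda_u\le2(1+\ell)d_-.$$

When $d_->0$, Lemma 3(b) applied to $[d_+,d_{(k)}]$ supplies a $j\notin S$ with $d_j\ge d_+/2$. As $\|f_j\|\ge1/\|X_j\|\ge1/2$, w.h.p. $|f_j^\top w|\ge1/\ell$. Thus $\lambda_l\ge|\eta_j|/2\ge d_+/(4\ell)$, and $\lambda_u>t\lambda_l$ forces Eq. (26). Since $q$ is arbitrary, the claim follows. From now on we assume Eq. (26).

**Step 3: two groups near the top scale.** The values $d_{(k-2k_0)},\dots,d_{(k-k_0)}$ are covered by $O(\log\ell)$ intervals $[d,(1+\zeta)d]$ with $d_{(k-2k_0)}\le d\le d_+$. One of them contains a fraction at least $\ell^{-7}$ of the scales on $S$. Multiply $L$ by a positive constant so that this interval is $[1,1+\zeta]$. This changes none of $R(L)$, $f_j$ and $c_{ji}$. The set

$$S_0=\{i\in S:\ d_-\le d_i\le1\}$$

omits at most $3k_0$ indices of $S$, and $\ell^{-3}\le d_i\le1$ on it.

Lemma 3(b) gives a single $\theta$ and sets $J_{\rm in}\subset S$ and $J_{\rm out}\subset S^c$ of $\theta$-good indices. Each has relative size at least $\ell^{-8}$, and on both

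$$1-\zeta\le d_j\le(1+\zeta)^2.\tag{27}$$

We write $u_j=u_j^\theta$ from here on.

**Step 4: near-orthogonality.** Call a pair $\{j,j'\}$ *bad* if $|\sum_{i\in S_0}d_i^2u_{ji}u_{j'i}|>k^{-1/8}$. Take a maximal family of disjoint bad pairs, and let $h$ be its size. Sum the vectors $(u_{ji}u_{j'i})_i$ over the family with suitable signs, and pair the result with $(d_i^2)_{i\in S_0}$. Cauchy–Schwarz and Lemma 2(c,d) give

$$h^2k^{-1/4}\lesssim k\,\big(hk^{-1}+h^2k^{-3/2}\big).$$

Hence $h\lesssim k^{1/4}$. Delete these $2h$ indices from $J_{\rm in}$ and $J_{\rm out}$. No bad pair remains, and

$$2\log|J_{\rm in}|=(\alpha+o(1))\ell,\qquad2\log|J_{\rm out}|=(1+o(1))\ell.$$

**Step 5: planting.** Let $(J,\alpha',\lambda)$ be either $(J_{\rm out},1,\lambda_\theta)$ or $(J_{\rm in},\alpha,t\lambda_\theta)$, and put $D=S_0\cup J$. For $j\in J$, split $Z_j(\lambda)$ as in Lemma 4 with

$$W_j=\Big(\big(\lambda\tilde c_{ji}\,d_i^{-1}\,\mathbf 1\{i\in(D\cap S)\setminus j\}\big)_i,\ \ \tau f_j\Big),$$

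and let $W_j'$ hold the remainder. Since $d_i\ge\ell^{-3}$ on $D\cap S$, the hypotheses on $W_j,W_j'$ follow from (G1), (G2) and $\|f_j\|\le3\ell$.

Let $(z_1,z_2)$ be the unit vector proportional to $(\lambda\sqrt\rho\,a_\theta,\ \omega b_{\theta'})$, and set

$$\Delta_j=(1-\zeta)\sqrt{\alpha'\ell}\,\Big(z_1\big(d_iu_{ji}\mathbf 1\{i\in S_0\}\big)_i,\ \ z_2\,v_j^{\theta'}/b_{\theta'}\Big).$$

Since $d_i\le1$ on $S_0$, Lemma 2 gives $\|\Delta_j\|^2\le(1-\zeta)^2\alpha'\ell\,(1+o(1))\le2(1-\zeta)\log|J|$. The other hypotheses on $\Delta_j$ follow from Lemma 2(a,c) and Step 4.

The scales $d_i$ cancel in $\langle W_j,\Delta_j\rangle$. By (G2) and Cauchy–Schwarz, restricting the sum in (G3) to $S_0$ changes its left side by at most $\ell^{3/2}\cdot\ell\sqrt{3k_0/k}=o(1)$. So (G3) and (G4) give

$$\langle W_j,\Delta_j\rangle\ge(1-\zeta)^2\sqrt{\alpha'\ell}\,\big(z_1\lambda a_\theta\sqrt{k/n}+z_2\tau b_{\theta'}\big)-o(1)=\sqrt{\alpha'}\,\tilde G_\theta(\lambda)-o(1).$$

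By Lemma 4, w.h.p. some $j\in J$ has $s_jZ_j(\lambda)\le-\sqrt{\alpha'}\,\tilde G_\theta(\lambda)+2\zeta$.

For $J_{\rm out}$, Eqs. (20), (25) and (27) then give $|\lambda_\theta\mu_j+\eta_j|>\lambda_\theta$. For $J_{\rm in}$, Eqs. (21), (25) and (27) give $s_j(s_j+\epsilon_j-t\lambda_\theta\gamma_j)<0$. By Eq. (17), w.h.p. either the conditions of Lemma 1 fail, or both $\lambda_l\ge\lambda_\theta$ and $\lambda_u\le t\lambda_\theta$. In either case $R(L)\le t$. $\square$

### C.7 Proofs of the corollaries

**Corollary 1.** Condition on $X$ and $S$. Put $K=X^\top P_X^\top P_XX$, $L=X^\top P_X^\top P_y$ and $H=LX$. We may assume that $K_{SS}$ is invertible, since otherwise $\underline R=0$. With $E=K_{SS}^{-1}H_{SS}$,

$$\beta_S^*+\bar\epsilon=E\beta_S^*+K_{SS}^{-1}L_Sw,\qquad\bar\eta=(H_{S^cS}-K_{S^cS}E)\beta_S^*+(L_{S^c}-K_{S^cS}K_{SS}^{-1}L_S)w.$$

The event $\underline R>0$ requires the first vector to have signs $s_S$ for all admissible magnitudes. There are four cases.

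1. Some off-diagonal entry $E_{ii'}$ is nonzero. Sending $|\beta_{i'}^*|\to\infty$ forces $s_is_{i'}E_{ii'}>0$, which has probability $1/2$.
2. $E$ is diagonal with some $E_{ii}\le0$. Then we need $s_i(K_{SS}^{-1}L_Sw)_i>0$, which has probability at most $1/2$.
3. $E$ is positive diagonal, but column $i$ of $H_{S^cS}-K_{S^cS}E$ is nonzero. Sending $|\beta_i^*|\to\infty$ makes $\bar\lambda_l\to\infty$ while $\bar\lambda_u$ stays bounded, as $k\ge2$. So $\underline R=0$.
4. $E$ is positive diagonal and $H_{S^cS}=K_{S^cS}E$. Then the quantities in Eq. (6) for $L$ satisfy $\bar\mu=\mu$, $\bar\eta=\eta$, $\bar\gamma=E\gamma$ and $\beta_S^*+\bar\epsilon=E(\beta_S^*+\epsilon)$. So $\underline R=R(L)$.

Thus $\mathbb P(\underline R>t)\le1/2+\mathbb P(R(L)>t)$, and Theorem 4 applies. $\square$

**Corollary 2.** Let $\nu_i=\int x^i\,d\nu$. Along the normalized filters $\varphi\propto1/(1+hx)$, the derivative of $(a^2,b^2)$ at $h=0$ is $(2(\nu_2^2-\nu_3),\,0)$. Along $\varphi\propto1/(x+h)$ it is $(0,\,2(\nu_{-1}^2-\nu_{-2}))$. By Cauchy–Schwarz, both nonzero entries are negative. Wherever $\Psi>0$, both of its partial derivatives are negative. Hence neither $\theta=1$ nor $\theta=0$ attains a positive maximum in Eq. (13).

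Next, $\Psi>1$ holds exactly when $C<1$ and the fixed point $\lambda_0=\sqrt{N/(1-C)}$ of $G$ satisfies $(1+\sqrt\alpha)\lambda_0<1$. This is equivalent to

$$\rho a^2+\tilde\omega^2b^2<1.\tag{28}$$

Since $\int x\varphi\,d\nu=1$, Cauchy–Schwarz gives

$$\rho a^2+\tilde\omega^2b^2+\rho\delta=\int x\varphi^2(\rho x+\tilde\omega^2)\,d\nu\ \ge\ \Big(\int\frac x{\rho x+\tilde\omega^2}\,d\nu\Big)^{-1}.$$

Equality holds for the ridge filter with $\theta=\tilde\omega^2/(\rho+\tilde\omega^2)$. This proves Eq. (15). $\square$

**Corollary 3.** We use the following facts about Gaussian matrices [2]. The spectral law of $\Sigma$ converges to the Marchenko–Pastur law, and its extreme eigenvalues converge to $(1\pm\sqrt\delta)^2$. This law has $\nu_2=1+\delta$ and $\nu_{-1}=1/(1-\delta)$. For $c>0$, its transform $m=\int(x+c)^{-1}d\nu$ solves

$$cm+\frac m{1+\delta m}=1.\tag{29}$$

For $\rho=0$, Eq. (16) is immediate from Eq. (15). For $\rho>0$ take $c=\tilde\omega^2/\rho$. Since $\int x/(x+c)\,d\nu=1-cm=m/(1+\delta m)$, Eq. (15) says that $m>\rho$. The left side of Eq. (29) increases in $m$, so this is equivalent to $c\rho+\rho/(1+\delta\rho)<1$, which is Eq. (16).

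The conditions quoted for the Lasso and JR follow from Eq. (28), with $(a^2,b^2)=(1,1)$ and $(1-\delta,\,1/(1-\delta))$ respectively. $\square$
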